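# The Cost of Confidence Is Additive Under Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of raising a private estimator's success probability from a constant to $1-\beta$ when each user has their own budget $\varepsilon_i\le 1$. Consider the mean, or any affine parameter, over any convex family and in any norm. We prove that the optimal error at confidence $1-\beta$ equals, up to universal constants, the optimal error at confidence $3/4$ plus an explicit two-point term. This holds for noninteractive local privacy and for central privacy. The upper bound comes from a black-box amplifier that reruns an estimator on perturbed copies of one data set. The amplifier also covers nonconvex estimation and learning, where it replaces the multiplicative $\log(1/\beta)$ overhead by the additive cost of one binary test. Finally, we show that the additive law fails for interactive local protocols, where a factor of nearly $\sqrt{\log(1/\beta)}$ can be unavoidable.

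## 1 Introduction

Private estimators are often used as subroutines, so they must fail with very small probability. Much of the theory of private estimation, however, controls only the expected error. The standard way to close this gap is to split the users into about $\log(1/\beta)$ groups and take a median of the resulting estimates [HS16].

Aliakbarpour, Fallah, Roy and Stevens [AFRS25] identified two defects of this approach. Its cost is multiplicative, and it needs comparable groups, which a population with unequal budgets may not contain. They avoided both defects for bounded Euclidean means and for distribution learning in $\ell_\infty$ by analyzing particular mechanisms. For example, they obtained squared error $O\big((d+\log(1/\beta))/\sum_i\varepsilon_i^2\big)$ on the unit ball. Their work raises two questions.

1. *Is additivity a general law?* It might depend on Euclidean geometry or on the mechanisms they studied.
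2. *Is there a generic amplifier with neither defect?* It would have to work without knowing how the estimator it amplifies is built.

We answer both questions affirmatively, in the local model of [AFRS25] and in the central model. The reason is privacy itself. An estimator that relies on a rare observation fails on every subsample of a data set lacking that observation. Privacy rules out such reliance, and this makes retrying on the same data almost as effective as retrying on new data. We also show that the law breaks down when local protocols may interact.

### 1.1 Problem Formulation

A *population* $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)\in(0,1]^n$ consists of $n$ users with i.i.d. data $X_i\sim P$ on a space $\mathcal X$, where $P$ belongs to a known family $\mathcal P$. By *$k$ copies* of the population we mean $kn$ independent users, $k$ for each entry of $\boldsymbol\varepsilon$.

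**Definition 1.1 (Local model).** User $i$ sends one report through a channel $Q_i$ satisfying $Q_i(W\mid x)\le e^{\varepsilon_i}Q_i(W\mid x')$ for all $x,x',W$. The channels are fixed in advance, use independent randomness, and have standard Borel output spaces. The server outputs a randomized function of the reports.

**Definition 1.2 (Central model).** An algorithm $A$ is $(\boldsymbol\varepsilon,\delta)$-private if $\Pr[A(x)\in W]\le e^{\varepsilon_i}\Pr[A(x')\in W]+\delta$ whenever $x,x'\in\mathcal X^n$ differ only in coordinate $i$. We take $\delta=0$ unless stated otherwise.

We study three settings.

**General tasks.** Answers lie in a countable set $\mathcal A$. Each $P$ determines disjoint sets of *good* and *bad* answers, and an answer may be neither. The goal is to avoid bad answers.

**Mean estimation in arbitrary norms.** The family $\mathcal P$ is convex, and $\theta$ is an affine map from $\mathcal P$ to a separable normed space. The error is $\|\hat\theta-\theta(P)\|$. Examples include means, second-moment matrices, linear queries, distribution functions and smooth densities. In the central model we assume that $\mathcal P$ is dominated by a $\sigma$-finite measure.

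**Interactive protocols.** In a *sequentially interactive* local protocol, each channel may depend on earlier reports and on the server's randomness.

### 1.2 Our Contributions

**Black-box amplification.** High confidence is needed only for comparing two given answers.

**Theorem 1.3 (Informal version of Theorem 2.3).** *Suppose a population can privately find a good answer with probability $1/2$, and can privately compare two answers with error $\beta$. Then a constant number of copies of it can privately solve the task with probability $1-\beta$. In the local model, the solver's budgets must be smaller by a constant factor.*

**Mean estimation in arbitrary norms.** For affine parameters, no extra users and no slack in the budgets are needed. This is our main result.

**Theorem 1.4 (Informal version of Theorems 3.1 and 3.2).** *Let $\mathcal M(\beta)$ be the optimal error at confidence $1-\beta$. In the local and central models, for every convex family, affine parameter, norm and population, and every $\beta\le1/4$,*
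$$\mathcal M(\beta)\asymp\mathcal M(1/4)+\omega\big(\log(1/\beta)\big),$$
*where $\omega$ is an explicit modulus of continuity.*

The theorem does not compute $\mathcal M(1/4)$. It converts any tight constant-confidence rate into a tight rate at every confidence level.

**Interactive protocols.** The interactive local model lies between the two models above, yet it does not obey the law.

**Theorem 1.5 (Informal version of Theorem 4.1).** *There are mean estimation problems over convex families for which the optimal interactive error at confidence $1-\beta$ exceeds the additive prediction by a factor $(\log(1/\beta))^{1/2-o(1)}$.*

### 1.3 Minimax Quantiles

Following [MVS24], define in either model
$$\mathcal M(\beta)=\inf\Big\{r:\ \text{some private protocol has }\sup_{P\in\mathcal P}\Pr\big[\|\hat\theta-\theta(P)\|>r\big]\le\beta\Big\}.$$
Unlike [AFRS25], we do not square the error.

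### 1.4 Notation

Throughout, $\beta\in(0,1/4]$, $t=\log(1/\beta)$ and $N=\sum_i\varepsilon_i^2$. We write $Rf$ for $\int f\,dR$, and $QP$ for the output law of a channel $Q$ with input law $P$. Constants in $O(\cdot)$ and $\asymp$ are universal.

### 1.5 Related Works

Additive confidence terms are known for particular private problems, including those of [AFRS25] and heavy-tailed Euclidean means in the central model [HKM22]. Amplification by independent repetition [KLNRS11, HS16] has multiplicative cost.

The closest generic results concern private selection. Liu and Talwar [LT19] select the best of a random number of runs at a constant-factor privacy cost. Cohen et al. [CLNSS23] use such selection to obtain additive confidence terms for query release and top-$k$ selection. These results amplify over the algorithm's coins on a fixed data set. They do not help when the sample itself is unlucky, which is the case handled by Lemma 2.1. Algorithm 1 borrows its geometric stopping rule from [LT19].

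Lemma 2.1 is a reverse hypercontractive inequality, and its tensorization is the standard one [MOS13]. Unlike the usual noise operator, our resampling must work without knowing the underlying law. Related ideas in information theory include the use of reverse hypercontractivity in [LvHV20] and the passage from weak decoders to reliable lists in [AD76].

Moduli of continuity characterize scalar linear functionals [DL91], also under local privacy [RS20]. Without privacy, [LM19] gives additive upper bounds for means in general norms, and [MVS24] observes an additive decomposition in several examples. Our upper bounds use tests between balls [Bir83], minimax tests between convex sets [GJN15], clamped private tests [CKMSU19], and a variant of the hemisphere mechanism [DJW13]. The Hilbert-space embeddings in our local modulus follow ideas of [ACT20, ENU20].

## 2 Black-Box Amplification

A *weak solver* outputs a good answer with probability at least $1/2$ under every $P$. A *referee with error $\gamma$* is a family of tests $T_{a,a'}$, indexed by pairs of answers, such that under every $P$:

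- if $a$ is good, then $T_{a,a'}$ rejects $a$ with probability at most $\gamma$;
- if $a$ is bad and $a'$ is good, then $T_{a,a'}$ rejects $a$ with probability at least $1-\gamma$.

These guarantees concern one fixed pair at a time. In the central model, each test is private on its own. In the local model, all tests use the same channels.

### 2.1 Retrying on the Same Data

We use two ways of producing an input $Z_i$ from stored data $Y_i$.

- *Mixing.* Here $Y_i\sim R_i$. With probability $1/12$ set $Z_i=Y_i$, and otherwise draw $Z_i$ from a known law $\nu_i$.
- *Choosing.* Here $Y_i$ consists of 12 i.i.d. points, and $Z_i$ is a uniformly random one of them.

**Lemma 2.1 (Retry inequality).** *Let the pairs $(Y_i,Z_i)$ be independent, let $f\ge0$ be bounded, and put $g=\mathbb E[f(Z)\mid Y]$. Suppose that either*

*(a) every coordinate uses mixing, with $R_i\le3\nu_i$; or*

*(b) every coordinate uses mixing or choosing, and $f(z)\le3f(z')$ whenever $z,z'$ differ in one coordinate.*

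*Then*
$$\mathbb E[1/g]\le\big(\mathbb E\sqrt{f(Z)}\big)^{-2}.$$

Local privacy supplies (a), and central privacy supplies (b). If $f$ is the success probability of a weak solver, then $\mathbb E[1/g]\le4$. In words, the expected number of attempts until the first success is at most four, even though all attempts share the same data.

### 2.2 Selecting a Candidate

It remains to recognize a success. Let $\mathsf{Candidate}$ be a randomized procedure that reads one group of users, and let the referee read a disjoint group. Each call reuses the stored data or reports, with fresh coins.

> **Algorithm 1: Amplification by retrying**
>
> 1. Set $\eta=2^{-15}\beta^3$ and draw $a\leftarrow\mathsf{Candidate}$.
> 2. With probability $\eta$, output $a$ and stop.
> 3. Draw a challenger $a'\leftarrow\mathsf{Candidate}$.
> 4. If $T_{a,a'}$ rejects $a$, replace $a$ by a new draw from $\mathsf{Candidate}$.
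> 5. Return to step 2.

**Lemma 2.2.** *Let $g$ be the probability that a candidate is good, given the stored data.*

*(a) If $\Pr[g<\beta/32]\le\beta/4$ and the referee has error $\beta^{13}$, then Algorithm 1 outputs a bad answer with probability at most $\beta$.*

*(b) Let $\delta\le\eta$. If $\mathsf{Candidate}$ is $(\boldsymbol\varepsilon/4,\delta)$-private and every test is $(\boldsymbol\varepsilon/2,\delta)$-private, then Algorithm 1 is $(\boldsymbol\varepsilon,41\delta/\eta)$-private.*

In the local model, Algorithm 1 only post-processes the reports, so (b) is not needed.

### 2.3 Upper Bounds for General Tasks

**Theorem 2.3.** *Fix a task and a population $\boldsymbol\varepsilon$.*

*(a) Central model. Let $0\le\delta\le2^{-21}\beta^3$. Suppose there are an $(\boldsymbol\varepsilon,\delta)$-private weak solver and an $(\boldsymbol\varepsilon,\delta)$-private referee with error $\beta$. Then 536 copies of the population admit an algorithm that outputs a bad answer with probability at most $\beta$. It respects every budget $\varepsilon_i$, with additive privacy parameter $2^{21}\delta/\beta^3$.*

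*(b) Local model. Suppose there are a weak solver for $\boldsymbol\varepsilon/40$ and a referee with error $\beta$ for $\boldsymbol\varepsilon$. Then 132 copies of $\boldsymbol\varepsilon$ admit a protocol that outputs a bad answer with probability at most $\beta$.*

*Both reductions make $O(\beta^{-3})$ calls to the solver and referee in expectation.*

For the first corollary, let $\theta(P)$ take values in a metric space containing $\mathcal A$, with no convexity assumption. In the central model with a common budget $\varepsilon$, let $n(\alpha,\beta)$ be the sample complexity of achieving error $\alpha$ with probability $1-\beta$. Let $n_{\rm test}(\alpha,\beta)$ be the sample complexity of privately testing $\operatorname{dist}(\theta,a)\le\alpha$ against $\operatorname{dist}(\theta,a')\le\alpha$ with both errors at most $\beta$, maximized over answers with $\operatorname{dist}(a,a')>4\alpha$.

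**Corollary 2.4 (Estimation).** *For every such problem,*
$$\tfrac1{536}\,n(5\alpha,\beta)\le\max\{n(\alpha,1/2),\ n_{\rm test}(\alpha,\beta)\}\le n(\alpha,\beta).$$

**Corollary 2.5 (Learning).** *Suppose an $(\varepsilon,\delta)$-private learner for a $[0,1]$-valued loss achieves excess risk $\alpha$ with probability $1/2$ from $n_0$ samples, where $\delta\le2^{-21}\beta^3$. Then an $(\varepsilon,2^{21}\delta/\beta^3)$-private learner achieves excess risk $4\alpha$ with probability $1-\beta$ from*
$$O\Big(n_0+\frac{\log(1/\beta)}{\alpha^2}+\frac{\log(1/\beta)}{\alpha\varepsilon}\Big)$$
*samples.*

## 3 Mean Estimation in Arbitrary Norms

The local modulus is
$$\omega_{\rm loc}(t)=\inf_\Phi\ \sup\Big\{\|\theta(P)-\theta(P')\|:\ P,P'\in\mathcal P,\ \ N\|P\Phi-P'\Phi\|_2^2\le t\Big\},$$
where $\Phi$ ranges over measurable maps from $\mathcal X$ to the unit ball of $\ell_2$.

For the central modulus, define for $c\in(0,\infty]$
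$$D_c(R,R')=\sup_\phi\big\{-\log Re^{-\phi}-\log R'e^{\phi}\big\},$$
where $\phi$ ranges over bounded functions with $\sup\phi-\inf\phi\le c$. Then put
$$\omega_{\rm cen}(t)=\sup\Big\{\|\theta(P)-\theta(P')\|:\ P,P'\in\mathcal P,\ \ \sum_iD_{\varepsilon_i}(P,P')\le t\Big\}.$$
We write $\omega$ for the modulus of the model under discussion.

### 3.1 Upper Bounds

**Theorem 3.1.** *There is a universal constant $C$ such that, in the local and central models, for all $\beta\le1/4$,*
$$\mathcal M(\beta)\le C\big(\mathcal M(1/4)+\omega(\log(1/\beta))\big).$$

*Proof sketch.* Sort the users by budget. Convexity lets us replace a constant fraction of the data by draws from a fixed $P_0\in\mathcal P$, at a constant-factor cost in error. We use this twice. First, it lets the odd-numbered users run a weak solver on behalf of everyone. Second, it provides the mixing step of Lemma 2.1. The even-numbered users form the referee, whose tests come from a minimax theorem. The full proof is in Appendix C.

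### 3.2 Lower Bounds

**Theorem 3.2.** *In the local and central models, for all $\beta\le1/4$,*
$$\mathcal M(\beta)\ge\max\big\{\mathcal M(1/4),\ \omega(\log(1/\beta))/160\big\}.$$

### 3.3 Examples

**Euclidean data, arbitrary loss.** Let the data lie in the Euclidean unit ball, and let $\sigma=\max_{\|v\|_2\le1}\|v\|$. Taking $\Phi(x)=x$ gives $\omega_{\rm loc}(t)\le\sigma\sqrt{t/N}$. For the Euclidean norm, the rate of [AFRS25] thus follows from its constant-confidence case.

**Distribution learning in $\ell_1$.** For distributions on $[d]$ with $d$ even, $\omega_{\rm loc}(t)\asymp\min\{1,\sqrt{dt/N}\}$. For the upper bound, take $\Phi(x)=e_x$. For the lower bound, given any $\Phi$, averaging yields signs $s_j$ with $\|\sum_js_j(\Phi(2j)-\Phi(2j-1))\|_2^2\le2d$. Perturb the uniform distribution in that direction. The confidence term can therefore depend on the dimension.

**Heavy tails in any norm.** Let $\mathcal P$ consist of all densities on $\mathbb R^d$ with $\mathbb E\langle v,X\rangle^2\le\sigma^2$ for every $v$ in the dual unit ball. Suppose two means differ by $s$ along such a $v$. Clip $\langle v,x\rangle$ at $\pm\sigma^2/s$, which moves each mean by at most $s/4$, and multiply by $\varepsilon s/(8\sigma^2)$ to obtain $\phi$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $D_\varepsilon\ge\varepsilon s^2/(32\sigma^2)$. Hence, in the central model,
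$$\mathcal M(\beta)=O\bigg(\mathcal M(1/4)+\sigma\sqrt{\frac{\log(1/\beta)}{\sum_i\varepsilon_i}}\bigg).$$

## 4 Interactive Protocols

Let $\mathcal M_{\rm int}$ denote the minimax quantile over sequentially interactive local protocols.

**Theorem 4.1.** *For every sufficiently large integer $t$, there is a finite-dimensional mean estimation problem over a convex family, with all $\varepsilon_i=1$, such that*
$$\mathcal M_{\rm int}(1/4)+\omega_{\rm loc}(t)\le\frac{6\log^2t}{\sqrt t}\qquad\text{and}\qquad\mathcal M_{\rm int}(e^{-t})\ge\frac18.$$
*The bound on $\mathcal M_{\rm int}(1/4)$ is achieved in two rounds.*

*Proof sketch.* The mean consists of many blocks, of which $t$ are marked. Each marked block holds a codeword that identifies all the marked blocks. A protocol can inspect a few blocks accurately, find a mark with constant probability, and then read the others. However, a codeword looks like noise until many users have been spent on its block. Every protocol therefore misses all the marks with probability more than $e^{-t}$. The full proof is in Appendix D.

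## 5 Conclusion

For affine parameters, in the noninteractive local and central models, high-probability estimation reduces to constant-probability estimation and a two-point calculation. This holds however unequal the budgets are, and it fails under local interaction.

We have not optimized constants, and the number of calls made by the amplifier is polynomial in $1/\beta$. The tests in Theorem 3.1 need not be efficiently computable. We leave open whether the law holds for noninteractive protocols with shared randomness.

## A Background Results

**Fact A.1 (Minimax theorem [Fan53]).** Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $K'$ be convex. Suppose $F:K\times K'\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_K\sup_{K'}F=\sup_{K'}\min_KF$.

**Fact A.2 (Donsker–Varadhan).** For bounded $\phi$, $\log R'e^\phi=\sup_{R\ll R'}\{R\phi-\mathrm{KL}(R\|R')\}$.

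**Fact A.3 ([BL76]).** If a density on $\mathbb R^\ell$ is $e^{-\|v\|_2^2/2}$ times a log-concave function, then its covariance is at most the identity.

**Fact A.4 (Subsampling; cf. [KLNRS11]).** Suppose an algorithm is $(\varepsilon,\delta)$-private in one input, with $\varepsilon\le1$. Feed that input a user's datum with probability $p$, and otherwise a value not depending on that datum. The result is $(2p\varepsilon,\delta)$-private for that user.

Indeed, let $u(z)$ be the probability of an event on input $z$. Changing the datum raises the overall probability by at most $p((e^\varepsilon-1)\inf u+\delta)$, and that probability is always at least $\inf u$.

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 2.1

Adding a positive constant to $f$ preserves the hypotheses. By monotone convergence, we may therefore assume $\inf f>0$.

**One coordinate.** Put $\bar f=\mathbb Ef(Z)=\mathbb Eg$ and $V=\operatorname{Var}\sqrt{f(Z)}$. It suffices to prove
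$$\mathbb E\big[(g-\bar f)^2/g\big]\le V,\tag{1}$$
because then
$$\mathbb E\frac1g=\frac{\bar f+\mathbb E[(g-\bar f)^2/g]}{\bar f^{\,2}}\le\frac{\bar f+V}{\bar f^{\,2}}\le\frac1{\bar f-V}=\big(\mathbb E\sqrt{f(Z)}\big)^{-2}.$$
Let $p=1/12$.

In case (a), $g(y)=pf(y)+(1-p)\nu f$. Since $Rf\le3\nu f$, we have $p(f+Rf)\le g$. Hence
$$(g-\bar f)^2=p^2(f-Rf)^2\le2p^2(f+Rf)\big(\sqrt f-\sqrt{Rf}\big)^2\le2p\,g\big(\sqrt f-\sqrt{Rf}\big)^2.$$
Moreover,
$$R\big(\sqrt f-\sqrt{Rf}\big)^2=2\sqrt{Rf}\,\big(\sqrt{Rf}-R\sqrt f\big)\le2\operatorname{Var}_R\sqrt f\le6V,$$
where the last step holds because $R$ is at most three times the law of $Z$. This gives (1).

In case (b), both schemes satisfy $\operatorname{Var}g\le p\operatorname{Var}f(Z)$. For choosing this is an equality. For mixing, $\operatorname{Var}g=p^2\operatorname{Var}_Rf$, and the law of $Z$ dominates $pR$. We also have $\operatorname{Var}f(Z)\le4(\sup f)V$ and $g\ge(\sup f)/3$. These three bounds give (1).

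**Induction.** For a positive function $u$ of $z_{<n}$, write $[u]=(\mathbb E\sqrt{u(Z_{<n})})^2$. This functional is concave, since it equals $\mathbb E\sqrt{u(Z_{<n})u(Z'_{<n})}$ for an independent copy $Z'$. Put $k(z_n)=[f(\cdot,z_n)]$.

Condition on $Y_n$ and apply the induction hypothesis to $\mathbb E[f(\cdot,Z_n)\mid Y_n]$. By concavity,
$$\mathbb E[1/g\mid Y_n]\le\frac1{\big[\mathbb E[f(\cdot,Z_n)\mid Y_n]\big]}\le\frac1{\mathbb E[k(Z_n)\mid Y_n]}.$$
The one-coordinate case bounds the expectation of the right side by $(\mathbb E\sqrt{k(Z_n)})^{-2}=(\mathbb E\sqrt{f(Z)})^{-2}$. In case (b), both functions used here inherit the ratio bound from $f$. ∎

### B.2 Proof of Lemma 2.2

Given the stored data, let $\mu$ be the law of a candidate, and let $\psi(a,a')$ be the rejection probability of $T_{a,a'}$. Define
$$r(a)=\sum_{a'}\mu(a')\psi(a,a'),\qquad w(a)=\frac1{\eta+(1-\eta)r(a)},\qquad H(W)=\sum_{a\in W}\mu(a)w(a).$$
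A held answer $a$ is output before being replaced with probability $\eta w(a)$. Successive held answers are independent draws from $\mu$. The output therefore lies in $W$ with probability $H(W)/H(\mathcal A)$. Note that $1\le w\le\min\{1/\eta,1/r\}$.

**Accuracy.** Put $u(a)=\sum_{a'\text{ good}}\mu(a')(1-\psi(a,a'))$, so that $r(a)\ge g-u(a)$. The two groups of users are independent. Given $\mu$, each of the sums
$$\sum_{a\text{ good}}\mu(a)r(a),\qquad\sum_{a\text{ bad}}\mu(a)u(a)$$
thus has expectation at most $\beta^{13}g\le\eta g\beta/4$. By Markov's inequality, with probability at least $1-3\beta/4$ both sums are at most $\eta g$ and $g\ge\beta/32$. Assume this event.

Cauchy–Schwarz gives
$$H(\text{good})\ge\frac{g^2}{\sum_{a\text{ good}}\mu(a)(\eta+r(a))}\ge\frac g{2\eta}.$$
Bad answers with $u(a)\le g/2$ have $w(a)\le2/g$. The other bad answers have $\mu$-mass at most $2\eta$. Hence $H(\text{bad})\le2/g+2\le4/g$. The output is then bad with probability at most $8\eta/g^2\le\beta/4$, which proves (a).

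**Privacy.** Put $\tau=\delta/\eta\le1$, and let $x,x'$ differ at user $i$.

If $i$ belongs to the candidate group, then $r_{x'}\le e^{\varepsilon_i/4}r_x+\delta$, so $w_x\le e^{\varepsilon_i/4}(1+\tau)w_{x'}$. Since $w_{x'}\le1/\eta$, we also have $\sum_W\mu_xw_{x'}\le e^{\varepsilon_i/4}H_{x'}(W)+\tau$. If $i$ belongs to the referee group, then $\mu$ is unchanged and $w_x\le e^{\varepsilon_i/2}(1+\tau)w_{x'}$. In both cases,
$$H_x(W)\le e^{\varepsilon_i/2}(1+\tau)\big(H_{x'}(W)+\tau\big).$$
Exchanging $x$ and $x'$ and using $H(\mathcal A)\ge1$ gives $H_{x'}(\mathcal A)\le e^{\varepsilon_i/2}(1+\tau)^2H_x(\mathcal A)$. Therefore
$$\Pr\nolimits_x[W]\le e^{\varepsilon_i}(1+\tau)^3\big(\Pr\nolimits_{x'}[W]+\tau\big)\le e^{\varepsilon_i}\Pr\nolimits_{x'}[W]+e\big((1+\tau)^4-1\big).$$
The last term is at most $15e\tau\le41\tau$. ∎

### B.3 Proof of Theorem 2.3

For $\beta\le1/4$ we have $4\beta(1-\beta)\le\beta^{1/5}$. The majority vote of 131 independent referees therefore has error at most $(4\beta(1-\beta))^{131/2}\le\beta^{13}$.

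**Central model.** Give each of these referees four copies of the population. At every call, it chooses each input uniformly from the four available users. By Fact A.4, every majority test is $(\boldsymbol\varepsilon/2,\delta)$-private.

Let $\mathsf{Candidate}$ run the solver on inputs obtained by choosing from the other 12 copies. It is $(\boldsymbol\varepsilon/4,\delta)$-private. If $f(z)$ is the solver's success probability on input $z$, then $f+\delta$ satisfies Lemma 2.1(b). Since $\mathbb E\sqrt f\ge1/2$, we get $\mathbb E[1/(g+\delta)]\le4$. As $\delta\le\beta/32$, Markov's inequality gives $\Pr[g<\beta/32]\le\beta/4$. Now apply Lemma 2.2.

**Local model.** Use 131 copies for the referee and one for the candidates. Let $Q_i$ be the solver's channels, fix $x_0\in\mathcal X$, and put
$$\nu_i=Q_i(\cdot\mid x_0),\qquad Q_i'=\nu_i+12(Q_i-\nu_i).$$
The density of $Q_i(\cdot\mid x)$ with respect to $\nu_i$ is within $\varepsilon_i/36$ of 1, so that of $Q_i'(\cdot\mid x)$ is within $\varepsilon_i/3$ of 1. Since $(1+\varepsilon_i/3)/(1-\varepsilon_i/3)\le e^{\varepsilon_i}$, the kernel $Q_i'$ is an $\varepsilon_i$-private channel.

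The users report through $Q_i'$. Mixing these reports with $\nu_i$ produces exactly the laws $Q_iP$, and $\mathsf{Candidate}$ runs the solver on the result. Lemma 2.1(a) gives $\mathbb E[1/g]\le4$, so Lemma 2.2(a) applies.

In both models, Algorithm 1 runs for $1/\eta$ rounds in expectation. ∎

### B.4 Proofs of Corollaries 2.4 and 2.5

For Corollary 2.4, call an answer good if its error is at most $\alpha$, and bad if its error exceeds $5\alpha$. The referee never rejects when $\operatorname{dist}(a,a')\le4\alpha$, and otherwise runs the two-ball test. Theorem 2.3 gives the first inequality. For the second, an estimator yields a two-ball test by checking whether $\operatorname{dist}(\hat\theta,a)\le2\alpha$.

For Corollary 2.5, call an answer good if its excess risk is at most $\alpha$, and bad if it exceeds $4\alpha$. The risk of $a$ minus that of $a'$ is at most $\alpha$ when $a$ is good. It exceeds $3\alpha$ when $a$ is bad and $a'$ is good. The referee adds Laplace noise to the empirical difference and compares the result with $2\alpha$. By Hoeffding's inequality and the Laplace tail, $O(t/\alpha^2+t/(\alpha\varepsilon))$ samples suffice. ∎

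## C Missing Proofs from Section 3

### C.1 Tests and the Divergence $D_c$

We use three properties.

1. We have $0\le D_c(R,R')\le\min\{c,\mathrm{KL}(R\|R')\}$. The KL bound follows from Jensen's inequality and Fact A.2.
2. The divergence $D_c$ is nondecreasing in $c$, and $D_{c/2}\ge D_c/2$. Indeed, its objective is concave in $\phi$ and vanishes at $\phi=0$.
3. The divergence $D_c$ is convex in $R'$ and vanishes at $R'=R$.

Replacing $P'$ by $P+(P'-P)/L$ shows that both moduli satisfy
$$\omega(Lt)\le L\,\omega(t)\qquad(L\ge1).\tag{2}$$

**Lemma C.1.** *Let $\mathcal R,\mathcal R'$ be nonempty convex sets of tuples $(R_i)_i$ of laws, dominated in each coordinate, and let $c_i<\infty$. Suppose $\sum_iD_{c_i}(R_i,R_i')\ge D$ for all $R\in\mathcal R$ and $R'\in\mathcal R'$. Then some test between the corresponding sets of product laws has both errors at most $e^{-D/2}$ and is $c_i$-private in input $i$.*

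*Proof.* Consider $\sum_i(\log R_ie^{-\phi_i}+\log R_i'e^{\phi_i})$, where each $\phi_i$ ranges over the weak-$*$ compact set $\{0\le\phi_i\le c_i\}\subset L^\infty$. This function is concave in $(R,R')$. By Fact A.2, it is convex and lower semicontinuous in $\phi$. Fact A.1 gives a single $\phi$ for which it is at most $-D$ for all $(R,R')$. Choose representatives satisfying the bounds everywhere.

The suprema over $R$ and over $R'$ separate. After adding a suitable constant, $S=\sum_i\phi_i(z_i)$ therefore satisfies $\mathbb E_Re^{-S}\le e^{-D/2}$ and $\mathbb E_{R'}e^{S}\le e^{-D/2}$ for all $R,R'$. Declare $\mathcal R$ with probability $1/(1+e^{-S})$. The two errors are bounded by these expectations. Privacy holds because the logarithms of both output probabilities are 1-Lipschitz in $S$. ∎

**Lemma C.2.** *Suppose a test between $\bigotimes R_i$ and $\bigotimes R_i'$ has both errors at most $\beta$ and is $c_i$-private in input $i$, where $c_i=\infty$ means no constraint. Then $\sum_iD_{c_i}(R_i,R_i')\ge t/7$.*

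*Proof.* Let $f$ be the probability of declaring $R$, and put $F=\sqrt{(f+\beta)/(1-f+\beta)}$. Then $\log F$ varies by at most $c_i$ in coordinate $i$.

By definition, $R'k\ge e^{-D_c(R,R')}/R(1/k)$ whenever $\log k$ is bounded and varies by at most $c$. Apply this one coordinate at a time. Taking a harmonic mean in one coordinate preserves the variation bounds in the others, so
$$\mathbb E_{R'}[F]\cdot\mathbb E_R[1/F]\ge\exp\Big(-\sum_iD_{c_i}(R_i,R_i')\Big).$$
Convexity gives $\frac1{1-f+\beta}\le\frac{1-f}{1+\beta}+\frac f\beta$. Since $\mathbb E_{R'}f\le\beta$, Cauchy–Schwarz yields $(\mathbb E_{R'}F)^2\le2\beta\cdot\frac2{1+\beta}$. The same bound holds for $(\mathbb E_R[1/F])^2$. Finally, $4\beta/(1+\beta)\le\beta^{1/7}$ for $\beta\le1/4$. ∎

### C.2 Proof of Theorem 3.1

Assume the right side is finite. Order the users so that $\varepsilon_1\ge\dots\ge\varepsilon_n$. Fix $P_0\in\mathcal P$, $r>\mathcal M(1/4)$ and $s>\omega(4000t)$.

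**Step 1: the odd users alone achieve error $513r$ with probability $1/2$.** Take a protocol with error $r$ at confidence $3/4$, and call its $n$ inputs *slots*. Partition the slots into the nonempty sets $I_b=[2^b,2^{b+1})\cap\{1,\dots,n\}$, for $b\ge0$. For $b\ge2$, the *agents* of $I_b$ are the $2^{b-2}$ odd-numbered users in $I_{b-1}$. The sets $I_0$ and $I_1$ have no agents.

Each agent independently picks a uniformly random slot in its set. In the local model, it reports the slot together with the output of that slot's channel. In the central model, the curator makes these choices.

Put $\lambda=1/512$. The server draws independent $K_b\sim\mathrm{Poisson}(\lambda|I_b|)$. If some $K_b$ exceeds the number of agents of $I_b$, it aborts and outputs $\theta(P_0)$. Otherwise it uses the first $K_b$ agents of each $I_b$. Each slot is filled by the first used agent that picked it, or by a simulated user with law $P_0$ if there is none. The server then runs the original protocol, obtaining $\hat\theta$. This is private, because an agent occupies at most one slot and that slot's budget is at most the agent's own.

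An abort requires $K_b>2^{b-2}$ for some $b$. By Chebyshev's inequality, this has probability at most $\sum_{b\ge0}\lambda2^b/4^{b-3}=1/4$.

With unlimited agents, Poisson splitting would make the slots i.i.d. with law $qP+(1-q)P_0\in\mathcal P$, where $q=1-e^{-\lambda}\ge1/513$. The actual run agrees with this ideal run unless it aborts. Hence $A=\theta(P_0)+(\hat\theta-\theta(P_0))/q$ has error at most $513r$ with probability at least $1/2$.

**Step 2: candidates.** In the central model, mix the odd users' data with $P_0$. In the local model, mix each odd user's report with the law that report has under $P_0$. The mixed inputs are distributed as they would be under $\frac1{12}P+\frac{11}{12}P_0\in\mathcal P$.

Let $\mathsf{Candidate}$ run $A$ on these inputs and round $12A-11\theta(P_0)$ to a point within distance $r$ in a countable dense set. Put $\alpha=13\cdot513\,r$, and call an answer good if its error is at most $\alpha$. A candidate is good with probability at least $1/2$.

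Lemma 2.1(a) applies in the local model, since the law of a report changes by a factor of at most $e$ when $P_0$ is replaced by $P$. Lemma 2.1(b) applies in the central model. Thus $\mathbb E[1/g]\le4$ in both, and $\Pr[g<\beta/32]\le\beta/4$. In the central model, $\mathsf{Candidate}$ is $\boldsymbol\varepsilon/4$-private by Fact A.4.

**Step 3: the even users separate distant distributions.** Let $P,P'\in\mathcal P$ be any pair with $\|\theta(P)-\theta(P')\|>s$. We use the fact that the even terms of a nonincreasing sequence $u_i\ge0$ sum to at least $(\sum_iu_i-u_1)/2$.

In the central model, $\sum_iD_{\varepsilon_i}(P,P')>4000t$. Properties 1 and 2 give
$$\sum_{i\text{ even}}D_{\varepsilon_i/2}(P,P')\ge\frac{4000t-1}4\ge26t.\tag{3}$$

In the local model, there is one map $\Phi$ with $N\|P\Phi-P'\Phi\|_2^2>4000t$ for all such pairs. Each even user $i$ draws a sequence $\Gamma$ of independent standard Gaussians. Define
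$$\varphi_\Gamma(x)=\|\Phi(x)\|_2\,\operatorname{sign}\Big(\limsup_k\sum_{j\le k}\Gamma_j\Phi_j(x)\Big).$$
The user sends $\Gamma$ and a sign $B$ with conditional mean $\varepsilon_i\varphi_\Gamma(X_i)/3$. This channel $Q_i$ is $\varepsilon_i$-private.

Since $\mathbb E[\varphi_\Gamma(x)\Gamma_j]=\sqrt{2/\pi}\,\Phi_j(x)$, Bessel's inequality gives
$$\mathbb E(P\varphi_\Gamma-P'\varphi_\Gamma)^2\ge\tfrac2\pi\|P\Phi-P'\Phi\|_2^2.$$
Relative to a Gaussian sequence and a uniform sign, $Q_iP$ has density $\rho=1+B\varepsilon_iP\varphi_\Gamma/3\in[2/3,4/3]$. Let $\rho'$ be the corresponding density of $Q_iP'$. Taking $\phi=\frac12\log(\rho/\rho')$ yields
$$D_1(Q_iP,Q_iP')\ge-2\log\!\int\!\sqrt{\rho\rho'}\ge\int\big(\sqrt\rho-\sqrt{\rho'}\big)^2\ge\frac3{16}\int(\rho-\rho')^2\ge\frac{\varepsilon_i^2}{76}\|P\Phi-P'\Phi\|_2^2.$$
As $\|P\Phi-P'\Phi\|_2^2\le4$, it follows that
$$\sum_{i\text{ even}}D_1(Q_iP,Q_iP')\ge\frac{4000t-4}{152}\ge26t.\tag{4}$$

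**Step 4: the referee.** Call an answer bad if its error exceeds $3\alpha+s$. If $\|a-a'\|\le2\alpha+s$, the referee never rejects. This case cannot occur when $a$ is bad and $a'$ is good.

Otherwise, the referee tests the convex set $\{P:\|\theta(P)-a\|\le\alpha\}$ against the corresponding set for $a'$. If either set is empty, the test is trivial. If neither is, every pair from the two sets satisfies (3) or (4). Lemma C.1 then gives a test with error $e^{-13t}=\beta^{13}$, which in the central model is $\boldsymbol\varepsilon/2$-private.

Lemma 2.2 now shows that $\mathcal M(\beta)\le3\alpha+s$. Let $r\downarrow\mathcal M(1/4)$ and $s\downarrow\omega(4000t)$, and apply (2). ∎

### C.3 Proof of Theorem 3.2

Clearly $\mathcal M(\beta)\ge\mathcal M(1/4)$. Take a protocol with error $r$ at confidence $1-\beta$. It distinguishes any $P,P'$ with $\|\theta(P)-\theta(P')\|>2r$, with both errors at most $\beta$.

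In the central model, Lemma C.2 gives $\sum_iD_{\varepsilon_i}(P,P')\ge t/7$ for every such pair. Hence $\omega_{\rm cen}(t/8)\le2r$.

In the local model, let $q_i(\cdot\mid x)\in[e^{-\varepsilon_i},e^{\varepsilon_i}]$ be a jointly measurable density of $Q_i(\cdot\mid x)$ with respect to $\nu_i=Q_i(\cdot\mid x_0)$. The map
$$\Phi(x)=\frac1{2\sqrt N}\big(q_i(\cdot\mid x)-1\big)_{i\le n}$$
takes values in the unit ball of the separable Hilbert space $\bigoplus_iL^2(\nu_i)$. Apply Lemma C.2 to the reports with $c_i=\infty$, and bound KL by $\chi^2$. For every pair as above,
$$\frac t7\le\sum_i\mathrm{KL}(Q_iP\|Q_iP')\le e\sum_i\|Pq_i-P'q_i\|_{L^2(\nu_i)}^2=4eN\|P\Phi-P'\Phi\|_2^2.$$
Since $28e<80$, we obtain $\omega_{\rm loc}(t/80)\le2r$. In both models, (2) finishes the proof. ∎

## D Missing Proofs from Section 4

### D.1 Construction

Fix a large integer $t$, and set
$$m=t^5,\qquad\alpha=\frac{\log^2t}{\sqrt t},\qquad\zeta=\frac{\alpha^2}8,\qquad h=\frac{\zeta^2\ell}{100}.$$
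We let the block length $\ell$ tend to infinity with $t$ fixed. All $o(1)$ terms refer to this limit and are uniform over protocols.

Let $\pi$ be the standard Gaussian on $\mathbb R^\ell$ conditioned on $\|v\|_2\le2\sqrt\ell$. For each $t$-subset $S\subset[m]$, draw a codebook $C_S$ of $\lceil e^h\rceil$ independent points from $\pi$. For large $\ell$, there are at most $e^{2h}$ codewords in total. For any fixed $c$ with $\|c\|_2\le2\sqrt\ell$,
$$\pi\{v:|\langle v,c\rangle|>\zeta\ell\}\le4e^{-\zeta^2\ell/8}\le4e^{-12h}.\tag{5}$$
Also $\pi\{\|v\|_2^2<\ell/2\}\le2e^{-\ell/16}$. So with probability $1-o(1)$, each codebook spans $\mathbb R^\ell$ and all distinct codewords $c,c'$ satisfy
$$\|c\|_2^2\ge\ell/2,\qquad|\langle c,c'\rangle|\le\zeta\ell.\tag{6}$$
We fix codebooks with these properties and with property (7) below.

For $v\in\mathbb R^\ell$, put $|v|_S=\max_{c\in C_S}|\langle v,c\rangle|/\ell$ and $|v|_*=\max_S|v|_S$. Note that $|v|_*\le2\|v\|_2/\sqrt\ell$. For $\Delta=(\Delta_1,\dots,\Delta_m)\in(\mathbb R^\ell)^m$, define
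$$\|\Delta\|_S=\frac1t\sum_{b\in S}|\Delta_b|_S,\qquad\|\Delta\|=\max_S\|\Delta\|_S.$$
The parameter set is the convex set
$$K=\Big\{\Delta:\ \max_b\|\Delta_b\|_2\le2\sqrt\ell,\quad\sum_b(|\Delta_b|_*-\zeta)_+\le4t\Big\}.$$
Put $\kappa=1/(8m\ell)$. Whenever $\max_b\|\Delta_b\|_2\le2\sqrt\ell$, let $P_\Delta$ have density $1+\kappa\langle\Delta,x\rangle$ with respect to the uniform law on $\{\pm1\}^{m\ell}$. The problem is to estimate $\mathbb E[X/\kappa]=\Delta$ over $\{P_\Delta:\Delta\in K\}$, using $n=\lfloor mh/(2000\kappa^2)\rfloor$ users.

### D.2 Upper Bounds

**The modulus.** We have $\|\Delta\|\le2\|\Delta\|_2/\sqrt{t\ell}$. Taking $\Phi(x)=x/\sqrt{m\ell}$ gives $\omega_{\rm loc}(t)\le2\sqrt{m/(n\kappa^2)}=o(1)$.

**Reading blocks.** Let $J=\lceil\log_2t\rceil$, and divide the users evenly into $J+1$ groups. To read a list of $k$ blocks, spread one group evenly over their coordinates. Each user sends a sign whose conditional mean is one third of the assigned coordinate. Averaging and multiplying by $3/\kappa$ gives unbiased estimates $\hat\Delta_b$.

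By Hoeffding's lemma, $\langle\hat\Delta_b-\Delta_b,c\rangle/\ell$ is subgaussian with variance proxy $O(Jk/(mh))$ for every codeword $c$. A union bound gives $|\hat\Delta_b-\Delta_b|_*=O(\sqrt{Jk/m})$ for all $k$ blocks, with probability $1-o(1)$.

Put $\alpha_j=2^j\alpha$ for $0\le j<J$. For a universal $c_0>0$, one group can thus read $k_j=\lceil c_0\alpha_j^2m/J\rceil$ blocks to accuracy $\alpha_j$. Below we exclude the $o(1)$ event that some reading fails.

**The protocol.** In round one, for each $j$, read $k_j$ independent uniformly random blocks to accuracy $\alpha_j$. *Flag* every $S$ for which one of these readings has $|\hat\Delta_b|_S>2\alpha_j$. In round two, use the last group to read all blocks of the flagged sets to accuracy $\alpha$. Output these estimates, with zero in every other block. If there are more than $k_0$ such blocks, output zero.

**Few sets are flagged.** Call $S$ *active* if $|\Delta_b|_S>\alpha$ for some $b$. Every flagged set is active. By the definition of $K$, at most $8t/\alpha$ blocks have $|\Delta_b|_*>\alpha$.

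Suppose $k$ codewords satisfy $|\langle\Delta_b,c\rangle|>\alpha\ell$. Summing them with suitable signs and using (6) gives
$$k\alpha\ell\le2\sqrt\ell\,\sqrt{4k\ell+k^2\zeta\ell},$$
so $k\le32/\alpha^2$. There are therefore at most $256t/\alpha^3\le t^{5/2}$ active sets. They contain at most $t^{7/2}\le k_0$ blocks, so round two is feasible.

**All heavy sets are flagged.** Suppose $\|\Delta\|_S>4\alpha$. Then $S$ is active, and the values $|\Delta_b|_S>3\alpha$ with $b\in S$ sum to more than $\alpha t$. These values are at most 4. So for some $j$, at least $\alpha t/(6\alpha_jJ)$ of them lie in $(3\alpha_j,6\alpha_j]$.

Reading any of these blocks at level $j$ flags $S$. The probability of missing them all is at most
$$\exp\big(-c_0\alpha^2t/(6J^2)\big)=\exp(-\Omega(\log^2t)).$$
By a union bound over the active sets, with probability at least $3/4$ all readings are accurate and all such $S$ are flagged.

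On this event, the error in $\|\cdot\|_S$ is at most $\alpha$ for flagged $S$ and at most $5\alpha$ for every other $S$. For large $\ell$, this proves $\mathcal M_{\rm int}(1/4)+\omega_{\rm loc}(t)\le6\alpha$.

### D.3 Lower Bound

**Likelihoods.** Fix an interactive protocol. Its transcript $\Pi$ includes the server's coins and the output. Given the past, let $\nu_i$ be the law of report $i$ under uniform data, and let $q_i(y\mid x)\in[1/e,e]$ be the channel's density with respect to $\nu_i$. Under $P_\Delta$, the report has density $1+\kappa\langle a_i(y),\Delta\rangle$, where $a_i(y)=\mathbb E_{x\sim\rm Unif}[x\,q_i(y\mid x)]$. Bessel's inequality gives $\|a_i(y)\|_2\le2$.

Relative to its law under $\Delta=0$, the transcript therefore has density
$$L(\Delta)=\prod_{i=1}^n\big(1+\kappa\langle a_i,\Delta\rangle\big),$$
and every factor lies in $[1/2,3/2]$. Let $\bar L_b$ be the average of $L$ over $\Delta_b\sim\pi$, and put
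$$\Lambda_b=L/\bar L_b,\qquad F_S=\prod_{b\in S}\min\{1,\ e^{h/4}/\Lambda_b\}.$$

**Codebooks imitate noise.** We claim that, with probability $1-o(1)$ over the codebooks,
$$\big|\mathbb E_{\Delta_b\sim\mathrm{Unif}(C_S)}[\Lambda_bF_S]-\mathbb E_{\Delta_b\sim\pi}[\Lambda_bF_S]\big|\le3/\ell\tag{7}$$
simultaneously for all $S$, all $b\in S$, all $a_1,\dots,a_n$ of Euclidean norm at most 2, and all values $\Delta_{-b}$ of the other blocks in the support of $\pi$. This property does not refer to any protocol.

Each function $\Delta_b\mapsto\Lambda_bF_S$ takes values in $[0,e^{h/4}]$. Its parameters $(a_1,\dots,a_n,\Delta_{-b})$ range over a product of balls whose dimension and radii are polynomial in $\ell$. On this set, $\log L$ is Lipschitz with a constant polynomial in $\ell$. The same then holds for each $\log\bar L_{b'}$ and for $\log(\Lambda_bF_S)$.

The functions thus have a $1/\ell$-net in the supremum norm of size $\exp(\mathrm{poly}(\ell))$, chosen independently of the codebooks. By Hoeffding's inequality, the codebook average of a net function deviates from its mean by more than $1/\ell$ with probability at most $2\exp(-2e^{h/2}/\ell^2)$. Since $h$ is proportional to $\ell$, a union bound proves (7).

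**Few blocks are opened.** Let $\Pr_\varnothing$ be the joint law of $(\Delta,\Pi)$ when all blocks are drawn independently from $\pi$. Given $\Delta_{-b}$ and any prefix of the transcript, the posterior of $\Delta_b$ is a standard Gaussian density times a log-concave function. By Fact A.3, its covariance is at most the identity.

Write $a_{i,b}$ for block $b$ of $a_i$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\sum_bI(\Delta_b;\Pi\mid\Delta_{-b})\le\sum_b\sum_i2\kappa^2\,\mathbb E\!\int\|a_{i,b}(y)\|_2^2\,\nu_i(dy)\le8\kappa^2n.$$
Now $\mathbb E_\varnothing\log\Lambda_b=I(\Delta_b;\Pi\mid\Delta_{-b})$, and $\mathbb E_\varnothing(\log\Lambda_b)_-\le\mathbb E_\varnothing[1/\Lambda_b]=1$. The set of *opened* blocks $O=\{b:\Lambda_b>e^{h/4}\}$ therefore satisfies
$$\mathbb E_\varnothing|O|\le\frac{4(8\kappa^2n+m)}h\le\frac m{32}.$$
Hence $\Pr_\varnothing[|O|>m/8]\le1/4$.

**Unopened marks are invisible.** Define $\Pr_S$ like $\Pr_\varnothing$, except that the blocks in $S$ are drawn independently and uniformly from $C_S$. Let $\mathcal E$ be the event $\|\hat\theta\|\le1/4$.

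Change the laws of the blocks in $S$ one at a time. We have $LF_S=\bar L_b\cdot\Lambda_bF_S$, where $\bar L_b$ does not depend on $\Delta_b$ and integrates to one over transcripts. By (7), each change alters $\mathbb E[\mathbf 1_{\mathcal E}F_S]$ by at most $3/\ell$. Since $F_S\le1$, with equality when $O\cap S=\varnothing$,
$$\Pr\nolimits_S[\mathcal E]\ge\Pr\nolimits_\varnothing[\mathcal E,\ O\cap S=\varnothing]-o(1).$$
A uniformly random $t$-set avoids a given set of size at most $m/8$ with probability at least $(3/4)^t$. Averaging over $S$ gives
$$\max_S\Pr\nolimits_S[\mathcal E]\ge(3/4)^t\big(\Pr\nolimits_\varnothing[\mathcal E]-1/4\big)-o(1).\tag{8}$$

**Contradiction.** Suppose the protocol has error at most $1/8$ with probability at least $1-e^{-t}$ for every $\Delta\in K$. By (5), with probability $1-o(1)$ all blocks drawn from $\pi$ satisfy $|\Delta_b|_*\le\zeta$.

Under $\Pr_\varnothing$, this implies $\Delta\in K$ and $\|\Delta\|\le\zeta\le1/8$. Hence $\Pr_\varnothing[\mathcal E]\ge3/4$ for large $\ell$.

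Under $\Pr_S$, it implies $\Delta\in K$, because each of the $t$ codewords has $|c|_*\le4$. By (6), we also have $\|\Delta\|\ge1/2$. Hence $\Pr_S[\mathcal E]\le e^{-t}+o(1)$.

Now (8) yields $e^{-t}\ge\frac12(3/4)^t-o(1)$, which is false for large $\ell$. Thus $\mathcal M_{\rm int}(e^{-t})\ge1/8$, which completes the proof of Theorem 4.1. ∎
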